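# Phase Diagrams of Regret for General Parametric Classes with Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

For logistic regression with weights of norm at most $R=T^\alpha$, the minimax regret under logarithmic loss is of order $\log T$, and its coefficient undergoes a phase transition at $\alpha=1$. We determine what this picture can look like for other models. We prove that the coefficient of $\log T$ exists, and is continuous in $\alpha$, for every class of experts definable in an o-minimal structure. This covers ReLU and sigmoid networks, attention layers, decision trees and mixtures of experts, and needs no smoothness, compactness or identifiability. If the loss is bounded, as under label noise, there are only finitely many phase transitions. If in addition the logits are semialgebraic, the regret is $\rho(\alpha)\log T+O(\log\log T)$, where $\rho$ is a nondecreasing, eventually constant polygon with rational vertices. Conversely, every such polygon occurs, up to an additive constant. For the minimax redundancy these conclusions need no bound on the loss. For the regret, an example with an irrational coefficient shows that the bound cannot be dropped from the classification.

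**Keywords:** Online learning, minimax regret, phase transition, o-minimal geometry, metric entropy

## 1. Introduction

A regular model with $d$ bounded parameters has minimax regret $(d/2)\log T+O(1)$ under logarithmic loss (Rissanen, 1996). Drmota et al. (2026a) showed that this law fails for logistic regression with large weights. For weights of norm up to $T^\alpha$, they drew the coefficient of $\log T$ against $\alpha$ as a rising segment followed by a plateau. We call such a graph the *phase diagram* of the model. Does every parametric model have one? Are there finitely many phases? Why should the pieces be straight, and which shapes are possible? Even the first question is not obvious, since in a nonlinear model the Fisher information may vanish, blow up or fail to exist.

Let $W\subset\mathbb R^d$ and $W_R=\{w\in W:\|w\|\le R\}$, where $R\le\infty$. Given a feature $x$, the expert $w$ assigns probability $p_w(x)$ to the label $1$ and $1-p_w(x)$ to the label $-1$. We write $p_w(y|x)$ for these probabilities and $P_w(y^T|x^T)=\prod_t p_w(y_t|x_t)$. If the features are announced in advance and the labels are adversarial, the minimax regret is the logarithm of the Shtarkov (1987) sum

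$$S^R(x^T)=\sum_{y^T}\sup_{w\in W_R}P_w(y^T|x^T).$$

We take the features independent and uniform on $[0,1]^n$. Other laws are obtained by composing $p_w$ with a map. The *average minimax regret* and the *average Shtarkov sum* are

$$\bar r_T^R=\mathbf E[\log S^R(x^T)],\qquad A_T^R=\mathbf E[S^R(x^T)].$$

We also consider the *minimax redundancy*

$$c_T^R=\inf_Q\sup_{w\in W_R}\mathbf E_w\log\frac{P_w(y^T|x^T)}{Q(y^T|x^T)},$$

where $\mathbf E_w$ averages over the features and over labels drawn from $P_w$. Clearly $c_T^R\le\bar r_T^R\le\log A_T^R$.

### 1.1. Related Work

For logistic regression and $R\ge cT\log T$, Drmota et al. (2026a) place the coefficient between $d-1$ and $d+1$. Drmota et al. (2026b) obtain $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$ for $R\le T/(\log T)^{4.5}$, also for other links. Bounds valid for every design were given by Qian et al. (2024) and, with the sharp leading constant, by Chardon et al. (2026). These results concern linear logits.

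For general models, Haussler and Opper (1997) identify the redundancy coefficient as half the Hellinger metric dimension, provided that this dimension exists; see also Yang and Barron (1999). Entropy bounds on the regret (Cesa-Bianchi and Lugosi, 2001; Bilodeau et al., 2020; Jia et al., 2025) do not show that a coefficient exists. Watanabe (2009) proves that the Bayesian redundancy of a compact analytic model at a fixed source has a rational coefficient. Our results are a minimax counterpart of his theorem. The closest geometric result is that of Maříková and Walsberg (2018) on the Hausdorff dimension of definable metric spaces. We need packing numbers of growing families, in a metric that is usually not definable.

### 1.2. Summary of Contributions

Theorems 7–10 may be summarized as follows, with the convention $T^\infty=\infty$.

**Theorem 1 (Informal)** *Let $R=T^\alpha$ with $0<\alpha\le\infty$.*

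(i) *For every definable class, $\bar r_T^R/\log T$ converges to a limit $\beta(\alpha)$, which is continuous on $(0,\infty)$.*

(ii) *Likewise $c_T^R/\log T$ converges to a limit $\rho(\alpha)$, which has finitely many phase transitions. If the loss is bounded, then $\beta=\rho$.*

(iii) *For semialgebraic logits, $\rho$ is a nondecreasing, eventually constant polygon with rational vertices, and the error terms in* (ii) *are $O(\log\log T)$.*

(iv) *Every such polygon occurs, up to an additive constant.*

A network with one hidden unit can already have four transitions. With unbounded loss, $\beta$ can exceed $\rho$ and be irrational (Proposition 11). In that case we prove existence and continuity, but we leave open whether $\beta$ has finitely many transitions.

The main idea is that integrals, packing numbers and maxima over random tuples, though not definable, agree with definable functions up to logarithmic factors. They therefore inherit the regular asymptotics of such functions. We reduce the Shtarkov sum to these three quantities by showing that an expert in a small Hellinger ball can beat the center only by memorizing a bounded number of examples.

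## 2. Main Results

We first develop the geometric tools and bound the redundancy. We then state the main theorems, which are proved in Section 3 and the appendices.

Throughout, $T$ is large. The letters $C,c$ denote positive constants depending on the class, and $L$ denotes a fixed power of $\log T$. All three may change between occurrences. We write $F\approx G$ if $G/L\le F\le LG$, and $F\asymp G$ if $cG\le F\le CG$. Let

$$h(v,w)^2=\int\sum_y\Big(\sqrt{p_v(y|x)}-\sqrt{p_w(y|x)}\Big)^2dx .$$

Let $B(v,\varepsilon)$ be the closed $h$-ball in $W_R$. Let $N(T,R)$ be the largest size of a subset of $W_R$ whose pairwise distances exceed $T^{-1/2}$.

**Definable Classes.** A structure is a collection of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is *o-minimal* if its subsets of $\mathbb R$ are finite unions of points and intervals. Its members, and functions whose graphs are members, are called *definable*. We use the following facts (van den Dries, 1998).

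- Suprema, limits and other first-order constructions preserve definability.
- In a definable family of subsets of $\mathbb R$, the number of components is bounded.
- A definable function of one variable has a limit at infinity, possibly infinite. For each $k$, it is $C^k$ outside a finite set.

The semialgebraic sets form an o-minimal structure. So does $\mathbb R_{\rm an,exp}$, generated by the exponential and the restricted analytic functions, and there $C^k$ can be replaced by analytic (van den Dries and Miller, 1994). Every o-minimal structure extends to one containing $\exp$ and the normal distribution function (Speissegger, 1999).

A class is *definable* if $W$ and $(w,x)\mapsto p_w(x)$ are definable in some o-minimal structure. The usual network architectures are definable; see, e.g., Kratsios et al. (2026). The Gaussian law and the uniform laws on the sphere and ball are definable images of the uniform law on a cube, so they are covered too.

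Lemmas 2–6 hold in any fixed o-minimal structure, and uniformly in any further parameters on which the class depends definably.

**Chambers and a Prior.** In the linear model, the features cut the weight space into chambers. In general, each chamber contains a point determined by boundedly many features. This is a known consequence of cylindrical decomposition (cf. Basu, 2010; Johnson and Laskowski, 2010), and we include the short proof.

**Lemma 2** *Let $E_1,\dots,E_k\subset\mathbb R^d\times\mathbb R^e$ be definable. There are an integer $m$ and finitely many definable maps $\xi:(\mathbb R^e)^m\to\mathbb R^d$ with the following property. For every $w$ and every nonempty finite $Z\subset\mathbb R^e$, some $v=\xi(z_1,\dots,z_m)$ with $z_l\in Z$ satisfies*

$$(v,z)\in E_i\iff(w,z)\in E_i\qquad\text{for all $i$ and all }z\in Z.$$

**Proof** We use induction on $d$, the case $d=0$ being trivial. Write $w=(w',s)$. The boundary points of the sets $\{s:(w',s,z)\in E_i\}$ are among the values of finitely many definable functions $b_l(w',z)$. These values, for $z\in Z$, cut the line into points and intervals on which all memberships are constant. The piece containing $s$ contains a point

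$$\zeta(w',z',z'')=\tfrac12\big(b_l(w',z')+b_{l'}(w',z'')\big)+\iota,\qquad z',z''\in Z,\quad \iota\in\{0,\pm1\}.$$

There are finitely many such functions $\zeta$. Apply the induction hypothesis to the conditions $(w',\zeta(w',z',z''),z)\in E_i$ and the set $Z\times\{z'\}\times\{z''\}$. This gives $v'$, and we take $v=(v',\zeta(v',z',z''))$. ■

Fixed parameters can be appended to each element of $Z$. In particular, we can require $v$ to satisfy a definable constraint satisfied by $w$, such as membership in $W_R$.

**Lemma 3** (a) *Let $V_\tau\subset\mathbb R^d$ and $g_{\tau,w}:[0,1]^e\to[0,\infty)$ be definable families. Suppose that $g_{\tau,w}\le T^3$ and $\int g_{\tau,w}\le1+1/T$ for all $w\in V_\tau$. Then, for independent uniform $z_t$ and with $C$ depending only on the families,*

$$\mathbf E\sup_{w\in V_\tau}\prod_{t\le T}g_{\tau,w}(z_t)\le T^C.$$

(b) *For every $x^T$ we have $S^\infty(x^T)\le T^C$.*

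(c) *There is a measure $\pi=\pi_R$ on $W_R$, of mass at most one, such that $\pi(B(w,\varepsilon))\ge\varepsilon^C$ for all $w\in W_R$ and $\varepsilon\le1/2$. It is the restriction to $W_R$ of a finite mixture of images of the uniform law on a cube, under maps that are definable jointly in $R$. In particular, $N(T,R)\le T^C$.*

**Proof** (a) Apply Lemma 2 to the conditions $w\in V_\tau$ and $g_{\tau,w}(z)\ge u$, with $Z=\{(z_t,i/T):t\le T,\ 0\le i\le T^4\}$. We get at most $T^C$ candidates, each depending on at most $m$ of the $z_t$. Every $w\in V_\tau$ has a candidate $v\in V_\tau$ with $g_{\tau,w}(z_t)\le g_{\tau,v}(z_t)+1/T$ for all $t$. Conditioning on the points that determine $v$ gives

$$\mathbf E\Big[\mathbf 1_{[v\in V_\tau]}\prod_t\big(g_{\tau,v}(z_t)+1/T\big)\Big]\le(2T^3)^m(1+2/T)^T .$$

Now sum over the candidates.

(b) In the same way, $T^C$ candidates approximate every expert within $1/T$ on $x^T$. Each contributes at most $(1+2/T)^T$ to the Shtarkov sum.

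(c) Apply Lemma 2 to $w\in W_R$ and $p_w(x)\ge u$, with $Z$ a sample of $k\ge m$ uniform points $(x,u)$. After adding maps with repeated arguments, we may assume that the arguments of $\xi$ are distinct sample points. Let $J$ be the number of maps. Let $\pi$ be the law of a uniformly chosen map at independent uniform arguments, restricted to $W_R$.

Some candidate agrees with $w$ on all of $Z$. Hence, by the union bound,

$$1\le Jk^m\Big(\pi\{v:\|p_v-p_w\|_1\le\delta\}+(1-\delta)^{k-m}\Big).$$

Take $k=\lceil\delta^{-2}\rceil$ for small $\delta$, and use $h(v,w)^2\le2\|p_v-p_w\|_1$. ■

An example $(x,y)$ drawn from the expert $v$ is a definable function of a uniform point $(x,u)$: set $y=1$ when $u\le p_v(x)$. Thus (a) applies to expectations $\mathbf E_v$.

**Geometrization: Integrals and Packing Numbers.** Integration does not preserve definability, but it nearly does.

**Lemma 4** *Let $g_\tau:[0,1]^e\to[0,1]$ be a definable family and $I(\tau)=\int g_\tau$. There is a definable $\tilde I$ with $0\le\tilde I\le I$ such that, for $0<\delta\le1$,*

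$$\tilde I(\tau)\le\delta\quad\Longrightarrow\quad I(\tau)\le\delta\,(1+\log(1/\delta))^e .$$

**Proof** For $e=1$ put $\tilde I=\sup_{s\ge 0}s\,|\{g_\tau>s\}|$. This is definable, since each level set has boundedly many components. Moreover,

$$\tilde I\le I\le\int_0^1\min(1,\tilde I/s)\,ds=\omega(\tilde I),\qquad\omega(u)=u(1+\log(1/u)).$$

The function $\omega$ is increasing and concave on $[0,1]$. Treating one coordinate at a time and using Jensen's inequality gives $\tilde I\le I\le\omega^{\circ e}(\tilde I)$. Finally, $\omega(u)\ge u$ implies $\omega^{\circ e}(\delta)\le\delta(1+\log(1/\delta))^e$. ■

Call a function $F(T,\tau)$ with values in $[T^{-C},T^C]$ *almost definable* if $F\approx\tilde F$, uniformly in $\tau$, for some definable $\tilde F$. This property is preserved by sums, products and quotients. By Lemma 4, it is also preserved by integration over a definable subset of a cube, provided that the integral is at least $T^{-C}$ or that we add a fixed power $T^{-M}$ to it.

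Applying Lemma 4 to $h^2/2$ gives a symmetric definable function $\tilde h\le h$. Its balls in $W_R$ satisfy

$$B(v,\varepsilon)\subset\tilde B(v,\varepsilon)\subset B(v,L\varepsilon)\qquad(T^{-2}\le\varepsilon\le1).\tag{1}$$

**Lemma 5** *There is a positive definable function $G$ such that*

$$N(T/L,R)/L\le G(T,R)\le L\,N(4T,R).$$

**Proof** Put $\varepsilon=T^{-1/2}$ and $I(\delta)=\int d\pi(v)/\pi(B(v,\delta))$. The set $W_R$ splits into $N(4T,R)$ parts of diameter at most $\varepsilon$. Each contributes at most $1$ to $I(\varepsilon)$, so $I(\varepsilon)\le N(4T,R)$.

Now let $\delta=L\varepsilon$, with $L$ as in (1), and let $k=\lceil C\log T\rceil$. By Lemma 3(c), every $w$ has an index $1\le i\le k$ with $\pi(B(w,(i+1)\delta))\le2\pi(B(w,i\delta))$. Thus $B(w,k\delta)$ contributes at least $1/2$ to $I(\delta)$. Summing over disjoint balls gives $I(\delta)\ge\frac12N((2k\delta)^{-2},R)$.

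The integral $\int d\pi(v)/\pi(\tilde B(v,\varepsilon))$ lies between $I(\delta)$ and $I(\varepsilon)$, and it is almost definable. Let $G$ be its definable approximation. ■

**Bounds for the Redundancy.** The next lemma uses the standard arguments of Haussler and Opper (1997) and Yang and Barron (1999).

**Lemma 6** (a) *Suppose that $\varepsilon^{-2}\log^2T\le T'\le T^2$. There is an estimator $\hat w$, based on $T'$ examples, with $\mathbf P_w(h(\hat w,w)>2\varepsilon)\le2/T$ for all $w\in W_R$.*

(b) *We have $\log N(T/L,R)-O(1)\le c_T^R\le\log N(LT,R)+O(1)$.*

**Proof** (a) Maximize the likelihood over a $T^{-2}$-net of size at most $T^C$. Replacing $w$ by its nearest net point $w'$ changes the law of the sample by at most $1/T$ in total variation. Under $w'$, a point $v$ has at least the likelihood of $w'$ with probability at most $(1-h(v,w')^2/2)^{T'}$. Take a union bound over the net points with $h(v,w')>\varepsilon$.

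(b) For the lower bound, use (a) with $T'=T$ and $\varepsilon=T^{-1/2}\log T$, and apply Fano's inequality to a largest $4\varepsilon$-separated set.

For the upper bound, let $Q$ be the uniform mixture, over a maximal $(T\log T)^{-1/2}$-separated set, of the smoothed experts

$$\bar p_v=(1-2T^{-2})p_v+T^{-2}.\tag{2}$$

For $0\le\ell\le T^2$ we have $\ell\log\ell-\ell+1\le C(\log T)(\sqrt\ell-1)^2$. Hence every $p_w$ has divergence $O(1/T)$ per round from one of these experts. ■

**Summary of Main Theorems.** In all statements, $R=T^\alpha$ with $0<\alpha\le\infty$ fixed.

**Theorem 7** *For every definable class, the limits*

$$\beta(\alpha)=\lim_{T\to\infty}\frac{\bar r_T^R}{\log T}=\lim_{T\to\infty}\frac{\log A_T^R}{\log T}$$

*exist, are finite and agree. Moreover, $\beta(\alpha)\le\beta(\alpha')\le(\alpha'/\alpha)\beta(\alpha)$ for $\alpha<\alpha'<\infty$, so $\beta$ is continuous on $(0,\infty)$.*

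We say that the *loss is bounded* if $c\le p_w(x)\le1-c$ for all $w$ and $x$.

**Theorem 8** *For every definable class, the limits*

$$\rho(\alpha)=\lim_{T\to\infty}\frac{c_T^R}{\log T}=\lim_{T\to\infty}\frac{\log N(T,R)}{\log T}$$

*exist and agree. On $(0,\infty)$, the function $\rho$ is continuous, and for each $k$ it is $C^k$ outside a finite set. For classes definable in $\mathbb R_{\rm an,exp}$, it is analytic outside a finite set. If the loss is bounded, then $\beta=\rho$.*

A *link* is a definable $C^1$ function $\phi:\mathbb R\to(0,1)$ with $\phi'>0$, such that the derivatives of $\sqrt\phi$ and $\sqrt{1-\phi}$ at $s$ are $O(e^{-c|s|})$. Examples are the logistic and probit functions, and their noisy versions $\nu+(1-2\nu)\phi$ with $0<\nu<1/2$, which have bounded loss.

A *rational polygon* is a continuous, nondecreasing, eventually constant, piecewise linear function on $[0,\infty)$ whose finitely many vertices, including the one at $0$, have rational coordinates.

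**Theorem 9** *Let $p_w(x)=\phi(f_w(x))$, where $\phi$ is a link and $W$ and $(w,x)\mapsto f_w(x)$ are semialgebraic. Then $\rho$ is a rational polygon that does not depend on $\phi$, its final value is $\rho(\infty)$, and*

$$c_T^R=\rho(\alpha)\log T+O(\log\log T).$$

*If the loss is bounded, the same expansion holds for $\bar r_T^R$ and $\log A_T^R$. If $W$ and $f$ are given by formulas with rational coefficients, an algorithm computes $\rho$.*

This applies to every ReLU architecture, with or without weight sharing, pooling or hard gating. It also holds for uniform features on the sphere. Their law has density bounded above and below relative to the radial projection of a centered cube, so $h$ changes only by a bounded factor.

**Theorem 10** *For every rational polygon $\Psi$, there is a semialgebraic class with bounded logits for which $\beta=\rho=\Psi+\mathrm{const}$, under every link.*

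Write $[s]_\kappa=\max(-\kappa,\min(s,\kappa))$.

**Proposition 11** (i) *Let $n\ge4$, $w=(a,u,b,b')\in\mathbb R^{n+3}$ and $f_w(x)=a\,[\langle u,x\rangle+b]_1+b'$. Then*

$$\rho(\alpha)=\max\Big\{\frac{n+3}2+\frac{n-1}2\min(\alpha,1),\ \ \frac{n+2}2+\frac{n-1}2\min(2\alpha,1)\Big\}.$$

*The transitions occur at $\frac1{n-1}$, $\frac12$, $\frac{n-2}{n-1}$ and $1$.*

(ii) *There is a semialgebraic class with the logistic link for which $\rho\equiv\frac12$ and $\beta\equiv\frac32-\frac1{2\sqrt2}$.*

## 3. Analysis

Except in the semialgebraic construction of Section 3.2, we assume that the structure contains $\exp$. We often use that $S^R$ does not decrease when $R$ grows or a feature is added, and that adding a feature at most doubles it.

### 3.1. Proof of Theorem 8

With $G$ from Lemma 5, the limit

$$\rho(\alpha)=\lim_{T\to\infty}\frac{\log G(T,T^\alpha)}{\log T}$$

exists and is a definable function of $\alpha$. This gives the piecewise smoothness. Since $N$ is monotone in both arguments, Lemma 5 gives, for every fixed $\eta>0$,

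$$G\big(T/4,(T/4)^\alpha\big)/L\le N(T,T^\alpha)\le L\,G\big(T^{1+\eta},T^{(1+\eta)\alpha}\big).$$

Hence $N(T,T^\alpha)=T^{\rho(\alpha)+o(1)}$. Lemma 6(b) and monotonicity give the limit for $c_T^R$. Monotonicity also gives $\rho(\alpha)\le\rho(\alpha')\le(\alpha'/\alpha)\rho(\alpha)$ for $\alpha<\alpha'$, and hence continuity.

For $1\le K\le T^2$ we have

$$N(KT,T^\alpha)\le N(KT,(KT)^\alpha)\le T^{\rho(\alpha)+o(1)}K^{\rho(\alpha)}.$$

The claim $\beta=\rho$ therefore follows from the next lemma. It uses chaining, with a second application of Hölder's inequality so that only the growth of the entropy is paid for.

**Lemma 12** *Suppose that the loss is bounded, and that $N(KT,R)\le MK^b$ for $1\le K\le T^2$, where $b\ge0$ is fixed. Then $A_T^R\le LM$.*

**Proof** Let $K_i=(\log T)^{2^i}$, and let $I=O(\log\log T)$ be the first index with $K_I\ge T$. Let $V_i$ be a maximal $\varepsilon_i$-separated set, where $\varepsilon_i=(TK_i)^{-1/2}$. Passing to nearest points gives a chain $w=v_{I+1}\to v_I\to\dots\to v_0$ with $v_i\in V_i$. It satisfies $h(v_{i+1},v_i)\le\varepsilon_i$ and $h(v_i,v_0)\le2\varepsilon_0$. Let $n_i(v_0)$ count the points of $V_i$ that lead to $v_0$.

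Put $\lambda_i=c\log K_i$ with $c$ small. Consider $\ell=p_v(y|x)/p_{v_i}(y|x)$, where $\delta=h(v,v_i)\le K_i^{1/8}\varepsilon_i$. Since $\mathbf E_{v_i}\ell=1$ and the loss is bounded, the Cauchy–Schwarz inequality gives $\mathbf E_{v_0}(\ell-1)\le C\varepsilon_0\delta$. By Taylor's formula,

$$\mathbf E_{v_0}\ell^{\lambda_i}\le1+e^{C\lambda_i}(\varepsilon_0\delta+\delta^2)\le1+1/T.$$

Let $X_i$ be the supremum of $P_{v_{i+1}}/P_{v_i}$ over the chains ending at $v_0$. For $i<I$, summing over the links gives $\mathbf E_{v_0}X_i^{\lambda_i}\le e\,n_{i+1}(v_0)$. For $i=I$, apply Lemma 3(a) to each ball $\tilde B(v_I,\varepsilon_I)$, using (1). This gives $\mathbf E_{v_0}X_I^{\lambda_I}\le T^C$.

We have $\sum_i1/\lambda_i<1$ and $T^{C/\lambda_I}=O(1)$. Put $s=\sum_{i<I}1/\lambda_i$. Two applications of Hölder's inequality yield

$$A_T^R\le\sum_{v_0}\mathbf E_{v_0}\prod_{i\le I}X_i\le C\sum_{v_0}\prod_{i<I}n_{i+1}(v_0)^{1/\lambda_i}\le C|V_0|^{1-s}\prod_{i<I}|V_{i+1}|^{1/\lambda_i}.$$

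Each factor $K_{i+1}^{b/\lambda_i}$ is bounded. So the right side is at most $CMK_0^b\,C^I\le LM$. ■

### 3.2. Proof of Theorem 9

For $\kappa\ge1$, consider the experts $\frac12+[f_w]_\kappa/(4\kappa)$. They are semialgebraic jointly in $(w,x,\kappa)$. Let $h_\kappa$ be their Hellinger distance, and let $G(T,R,\kappa)$ be the semialgebraic function given by Lemma 5. The assumptions on the link imply

$$c_\kappa h_\kappa\le h\le C\kappa h_\kappa+Ce^{-c\kappa},\tag{3}$$

with $c_\kappa>0$. Thus, for every fixed $\kappa_0$,

$$G(cT,R,\kappa_0)/L\le N(T,R)\le L\,G(LT,R,\log^2T).\tag{4}$$

We analyze $G$ by the Newton polygon method. It satisfies a nontrivial polynomial equation $\sum_kP_k(T,R,\kappa)G^k=0$, and it is continuous off the zero set of a nonzero polynomial $Q(T,R,\kappa)$. Use the coordinates $u=(\log T,\log R,\log\kappa)$. Take the coordinate planes, together with the planes on which two monomials of $Q$, or of the same $P_k$, are equal. These are rational planes through the origin.

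At a large distance $D$ from all these planes, $Q$ and every nonzero $P_k$ is within a factor of two of one of its terms. The two largest terms of $\sum_kP_kG^k$ have a bounded ratio, because the sum vanishes. Therefore

$$\log G=\lambda(u)+O(1),\tag{5}$$

where $\lambda$ belongs to a finite set of rational linear forms. Add the planes on which two of these forms agree, and enlarge $D$. In each cone cut out by the planes, the points at distance at least $D$ from all planes form a convex set, which we call its *core*. On a core, $G$ is continuous, and distinct forms differ by more than twice the error in (5). So a single form serves on the whole core.

The planes other than $u_3=0$ divide the quadrant $\{u_1,u_2\ge0,\ u_3=0\}$ into sectors bounded by rational rays. Take $\kappa_0=e^D$. Suppose that $(\log T,\log R)$ is at distance at least $C\log\log T$ from these rays. Then both arguments of $G$ in (4) lie in the core directly above its sector. Hence, uniformly for such points,

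$$\log N(T,R)=a\log T+b\log R+O(\log\log T),\tag{6}$$

where the rational numbers $a,b$ depend on the sector but not on $\phi$. Thus $\rho(\alpha)=a+b\alpha$ inside each sector.

Since $\rho$ is continuous and $N$ is monotone in $R$, (6) extends to the rays between sectors. In the last sector $b=0$, because $1\le N\le T^C$. There (6) extends to $R=\infty$, because $N(T,\infty)=\sup_RN(T,R)$.

So $\rho$ is a rational polygon, and $N(T,T^\alpha)\approx T^{\rho(\alpha)}$ for every $\alpha$. Lemma 6(b), and Lemma 12 with $M=LT^{\rho(\alpha)}$, give the expansions.

Finally, the construction provides an explicit first-order formula for $G$. Quantifier elimination over the reals computes the polynomials and planes, and it decides which form satisfies (5) on each core. ■

### 3.3. Proof of Theorem 7

With unbounded loss, an expert can gain a power of $T$ on a single example while staying close to another expert in $h$. Packing numbers alone then do not determine the regret.

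Fix an integer $k\ge10$ and put $\eta=1/k$. In Sections 3.3.1 and 3.3.2 we replace every expert by its smoothed version (2), treating $T$ as a further parameter. For at most $T^2$ rounds, this changes the Shtarkov sum by a bounded factor. Indeed, $\bar p_w(y|x)\ge(1-2T^{-2})p_w(y|x)$. Conversely, smoothing passes the labels through a fixed channel, which cannot increase the sum.

#### 3.3.1. SMALL BALLS

Fix $v$, and let $T^{-1}\le\varepsilon\le T^{-1/2-\eta}$. For $w\in\tilde B(v,\varepsilon)$ write $\ell_t=p_w(y_t|x_t)/p_v(y_t|x_t)\le T^2$. The average Shtarkov sum of this ball over $T'$ rounds is

$$A_{T'}(v,\varepsilon)=\mathbf E_v\sup_w\prod_{t\le T'}\ell_t .$$

Split $jT$ rounds into $j$ blocks of length $T$, and define

$$U(v,\varepsilon)=\mathbf E_v\max_{t_1,\dots,t_j}\ \sup_w\prod_{i=1}^j\max(1,\ell_{t_i}),$$

where $t_i$ ranges over the $i$th block. This is the gain from memorizing $j$ examples.

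**Lemma 13** *There is an integer $j$, depending only on the class and on $\eta$, such that*

$$c_\eta A_T(v,\varepsilon)\le U(v,\varepsilon)\le C_\eta A_{jT}(v,\varepsilon).$$

*Moreover, $U$ is almost definable.*

**Proof** By (1), $\mathbf E_v\ell_t=1$ and $\mathbf E_v(\sqrt{\ell_t}-1)^2\le T^{-1-\eta}$. Put $\lambda=\frac\eta2\log T$ and

$$\psi_1(\ell)=\min(\ell,2)-1,\qquad\psi_2(\ell)=\mathbf 1_{[\ell>2]},\qquad\psi_3(\ell)=-\log\frac{1+\min(\ell,2)}2 .$$

Let $g$ be one of $\ell e^{\lambda\psi_1}$, $\ell e^{\lambda\psi_2}$ and $e^{\lambda\psi_3}$. Taylor's formula on $[0,2]$, and the bound $\ell\le12(\sqrt\ell-1)^2$ for $\ell>2$, give

$$g(\ell)\le1+g'(1)(\ell-1)+C\lambda^2e^\lambda(\sqrt\ell-1)^2 .$$

Hence $\mathbf E_vg(\ell_t)\le1+o(1/T)$. By Lemma 3(a), over either $T$ or $jT$ rounds,

$$\mathbf E_v\sup_w\prod_tg(\ell_t)\le T^{C_0},\tag{7}$$

with $C_0$ independent of $j$. Choose $j\ge2C_0/\eta$.

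Suppose that $\sum_t\psi_1(\ell_t)\le j$ and $\sum_t\psi_2(\ell_t)\le j$. Then

$$\prod_t\ell_t\le\prod_t\min(\ell_t,2)\prod_{\ell_t>2}\ell_t\le e^j\max_{|J|=j}\prod_{t\in J}\max(1,\ell_t).$$

Otherwise $\prod_t\ell_t\le e^{-\lambda j}\prod_tg(\ell_t)$ for one of the first two choices of $g$. By (7), these cases contribute at most $2$ to $A_T(v,\varepsilon)$.

Now color the $T$ rounds independently with $j$ colors. A given $J$ receives all colors with probability at least $j^{-j}$, and the color classes extend to independent blocks of length $T$. Thus $A_T(v,\varepsilon)\le(ej)^jU+2$. Since $U\ge1$, the first inequality follows.

For the second inequality, restricting the product in $A_{jT}(v,\varepsilon)$ to a fixed subset of the rounds cannot increase its value. Averaging over all subsets gives

$$A_{jT}(v,\varepsilon)\ge\mathbf E_v\sup_w\prod_t\frac{1+\ell_t}2 .$$

Put $j'=2(C_0+2j)/\eta$. By (7) and Markov's inequality, $\sum_t\psi_3(\ell_t)\le j'$ for all $w$, except on an event of probability at most $T^{-2j}$. That event contributes at most $1$ to $U$. Outside it,

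$$\prod_t\frac{1+\ell_t}2\ge e^{-j'}\prod_t\frac{1+\ell_t}{1+\min(\ell_t,2)}\ge e^{-j'}3^{-j}\prod_{i=1}^j\max(1,\ell_{t_i}).$$

This proves the second inequality.

Finally, let $E_s$ be the definable set of $j$-tuples of examples on which the supremum in $U$ exceeds $s$. In the notation of Lemma 14 of Appendix A,

$$U=1+\int_1^{T^{2j}}q(E_s)\,ds.$$

Adding $T^{-2j}$ to the integrand changes $U$ by at most a factor of two. Lemmas 14 and 4 now show that $U$ is almost definable. ■

#### 3.3.2. SUMMING OVER THE BALLS

Hellinger balls need not have a doubling property, so we use several scales. Put $\varepsilon_i=T^{-1/2-\eta-i\eta^2}$ for $0\le i\le k$, and

$$\Phi(T,R)=\sum_{i=2}^k\int\frac{U(v,\varepsilon_i)}{\pi(\tilde B(v,\varepsilon_{i-1}))}\,d\pi(v).$$

This function is almost definable. With $T_1=jT+\lceil T^{1+5\eta}\rceil$ and $C$ independent of $\eta$, we claim that

$$c_\eta T^{-C\eta}A_T^R\le\Phi(T,R)\le C_\eta A_{T_1}^R.\tag{8}$$

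Fix $w\in W_R$. The product of the ratios $\pi(B(w,\varepsilon_{i-2}))/\pi(B(w,\varepsilon_i))$ over $2\le i\le k$ telescopes, and it is at most $T^C$ by Lemma 3(c). So one ratio is at most $T^{C\eta}$. For that $i$ and every $v\in B(w,\varepsilon_i)$, (1) gives $w\in\tilde B(v,\varepsilon_i)$ and $\tilde B(v,\varepsilon_{i-1})\subset B(w,\varepsilon_{i-2})$. Consequently

$$P_w(y^T|x^T)\le T^{C\eta}\sum_{i=2}^k\int\frac{\sup_{w'\in\tilde B(v,\varepsilon_i)}P_{w'}(y^T|x^T)}{\pi(\tilde B(v,\varepsilon_{i-1}))}\,d\pi(v).$$

Take the supremum over $w$, sum over the labels, and average over the features. Lemma 13 gives the first half of (8).

For the second half, compute the estimator $\hat w$ of Lemma 6(a), with $\varepsilon=\varepsilon_k$, from the last $T_1-jT$ rounds. Under any $w\in\tilde B(v,\varepsilon_i)$, we have $h(\hat w,v)\le\varepsilon_{i-1}/2$ with probability at least $1/2$. Therefore

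$$A_{jT}(v,\varepsilon_i)\le2\,\mathbf E\sum_{y^{T_1}}\mathbf 1_{[h(\hat w,v)\le\varepsilon_{i-1}/2]}\ \sup_{w\in W_R}P_w(y^{T_1}|x^{T_1}).$$

When the indicator equals one, $\tilde B(v,\varepsilon_{i-1})$ contains $B(\hat w,\varepsilon_{i-1}/2)$. So the integral of the indicator against $d\pi(v)/\pi(\tilde B(v,\varepsilon_{i-1}))$ is at most one. With Lemma 13, this proves (8).

#### 3.3.3. PASSING TO THE LIMIT

Since $\Phi$ is almost definable, the limit $\varphi_\eta=\lim_T\log\Phi(T,T^\alpha)/\log T$ exists. Lemma 15 of Appendix A, with $K=\lceil T^\eta\rceil$, gives $\log A_{T_1}^R\le\bar r_{T_2}^R+O_\eta(1)$ whenever $T_2\ge T^{1+7\eta}$. Given $T_2$, take $T=\lfloor T_2^{1/(1+7\eta)}\rfloor$, and enlarge the radius from $T^\alpha$ to $T_2^\alpha$. Then (8) gives

$$\limsup_T\frac{\log A_T^{T^\alpha}}{\log T}-C\eta\ \le\ \varphi_\eta\ \le\ (1+7\eta)\liminf_T\frac{\bar r_T^{T^\alpha}}{\log T}.$$

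Let $\eta\to0$. Since $\bar r_T^R\le\log A_T^R\le C\log T$, both limits exist and agree.

Monotonicity in $R$ gives $\beta(\alpha)\le\beta(\alpha')$. Increasing the number of rounds from $T$ to $\lceil T^{\alpha'/\alpha}\rceil$ gives $\beta(\alpha')\le(\alpha'/\alpha)\beta(\alpha)$. ■

## References

S. Basu. Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.*, 100, 2010.

B. Bilodeau, D. J. Foster, and D. M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. In *ICML*, 2020.

N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43, 2001.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Phase transition of regret for logistic regression with large weights. In *ALT*, 2026a.

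M. Drmota, P. Jacquet, and W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938, 2026b.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25, 1997.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

Z. Jia, Y. Polyanskiy, and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823, 2025.

H. R. Johnson and M. C. Laskowski. Compression schemes, stable definable families, and o-minimal structures. *Discrete Comput. Geom.*, 43, 2010.

A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, and S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.

R. Latała and J. Zinn. Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *Ann. Probab.*, 28, 2000.

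J. Maříková and E. Walsberg. The Hausdorff dimension of metric spaces definable in o-minimal expansions of the real field. *Fund. Math.*, 2018.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 42, 1996.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 23, 1987.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508, 1999.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85, 1994.

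S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

## Appendix A. Two Technical Lemmas

The first lemma removes heavy sections, a device used for U-statistics by Latała and Zinn (2000).

**Lemma 14** *Let $Z$ be a unit cube, and let $E\subset Z^j$ depend definably on $T$ and other parameters. Let $q(E)$ be the probability that $E$ meets the product of $j$ independent uniform samples of size $T$. Then $q(E)+T^{-M}$ is almost definable for every positive integer $M$.*

**Proof** An *$I$-section* of a set is obtained by fixing the coordinates outside $I$. Call $F\subset Z^J$ *light* if its $I$-sections have measure at most $LT^{-|I|}$ for all nonempty $I\subsetneq J$. Let $Y$ count the sampled tuples in a light set $F$. Grouping pairs of tuples by the coordinates in which they differ gives $\mathbf EY^2\le\mathbf EY(\mathbf EY+2^{|J|}L)$. By the first and second moment bounds,

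$$q(F)\approx\min(1,T^{|J|}|F|).\tag{9}$$

With Lemma 4, this settles the case $j=1$.

For $j>1$, go through the nonempty proper subsets $I\subset\{1,\dots,j\}$ in order of increasing size, starting with the set $E$. Let $H_I\subset Z^{I^c}$ consist of the points whose $I$-section of the current set has approximate measure, as given by Lemma 4, greater than $T^{-|I|}$. Delete all tuples that project into $H_I$. The remaining $I$-sections have measure at most $LT^{-|I|}$. All these sets are definable, and the final set $E^\circ$ is light.

Clearly $q(E^\circ)\le q(E)\le q(E^\circ)+\sum_Iq(H_I)$. Just before its deletion, the section over a point of $H_I$ is light and has measure at least $T^{-|I|}$. By (9) and independence of the samples, $q(E)\ge q(H_I)/L$. Hence

$$q(E)\approx\min(1,T^j|E^\circ|)+\sum_Iq(H_I).$$

Lemma 4 and induction on $j$ finish the proof. ■

The second lemma reverses Jensen's inequality at the price of a longer sample. It is in the spirit of the one-sided product inequalities of Talagrand (1995).

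**Lemma 15** *For every integer $K\ge\log^4T$,*

$$\bar r_{KT}^R\ge\log A_T^R-C\log T/\log K-1.$$

**Proof** Let $Q$ be the law on feature sequences with density $S^R/A_T^R$. Its divergence from the uniform law is $\Delta=\mathbf E_Q\log S^R-\log A_T^R$. By Lemma 3(b), $0\le\Delta\le C\log T$.

We generate $x^T\sim Q$ sequentially from $T$ independent blocks of $K$ uniform points. Let $q_t$ be the conditional density of $x_t$ given the past. Put $q_t'=\min(q_t,\sqrt K)$ and $a_t=\int q_t'$.

With probability $1-a_t$, draw $x_t$ afresh from the density proportional to $q_t-q_t'$. Otherwise scan the $t$th block, accepting a point $x$ with probability $q_t'(x)/\sqrt K$. Take the first accepted point, or draw afresh from $q_t'/a_t$ if there is none.

Then $x_t$ has density $q_t$. The conditional probability of a fresh draw is at most

$$1-a_t+a_te^{-a_t\sqrt K}\le2(1-a_t)+e^{-\sqrt K/2}.$$

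Since $u\log u-u+1\ge0$, we have $(1-a_t)(\log\sqrt K-1)\le\int q_t\log q_t$. By the chain rule, the expected number of fresh draws is at most $C\Delta/\log K+1$.

Deleting a fresh draw lowers $\log S^R$ by at most $\log2$, and the remaining points belong to the uniform sample of size $KT$. Since $\mathbf E_Q\log S^R\ge\log A_T^R$, the claim follows. ■

## Appendix B. The Converse and Two Examples

**Proof of Theorem 10** Let $w=(r,u_1,\dots,u_k)$ with $r\ge1$ and $u_i\in[0,1]$. Divide the feature space $[0,1]$ into $k+1$ equal intervals, each rescaled to $[-1,2]$. The logits will be bounded, so $h$ is equivalent to their $L^2$ distance. Write $r=T^s$. On the $i$th interval, $1\le i\le k$, the logit depends on $r$ and $u=u_i$. It has one of two types, each with a rational parameter $s_i>0$.

The first type is $u\,r^{-1/(2s_i)}$. For fixed $r$, its packing number at scale $T^{-1/2}$ has exponent

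$$\tfrac12-\tfrac12\min(1,s/s_i).$$

The second type is a smoothed cusp (cf. Ibragimov and Has'minskii, 1981):

$$g_u(x)=(|x-u|+\delta)^\gamma,\qquad\delta=r^{-1/(s_i(1+2\gamma))},\qquad\gamma\in\mathbb Q\cap(0,\tfrac12).$$

With $\Delta=|u-u'|$, we have $\|g_u-g_{u'}\|_2^2\asymp\Delta^2\max(\Delta,\delta)^{2\gamma-1}$. The upper bound follows by splitting the integral at $|x-u|=2\Delta$. For the lower bound, take $u<u'$ and integrate over $0\le u-x\le\max(\Delta,\delta)$. The packing exponent is therefore

$$\frac12+\frac{1-2\gamma}{2+4\gamma}\min(1,s/s_i).$$

The coefficient of the minimum can be any rational number in $(0,1/2)$.

Fix a positive rational $s_*$ beyond all vertices of $\Psi$, and allow only $s_i\le s_*$. On the remaining interval, let the logit be $t=r^{-1/(2s_*)}$. Both types are Lipschitz in $t$, in the $L^2$ norm. For the second type, this follows from $\|\partial_\delta g_u\|_2\le C\delta^{\gamma-1/2}$ and $\delta^{\gamma+1/2}=t^{s_*/s_i}$.

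Hence, up to constants, $N(T,R)$ is the sum of the products of the $k$ packing numbers, over a grid of mesh $\asymp T^{-1/2}$ in the admissible values of $t$. For $s\le s_*$, a dyadic range of $t$ with $r\asymp T^s$ contains about $T^{(1-s/s_*)/2}$ grid points. Only $O(1)$ grid points have $s\ge s_*$.

It follows that $\rho(\alpha)=\max_{0\le s\le\alpha}F(s)$, where $F$ is $\frac12-\frac12\min(1,s/s_*)$ plus the sum of the $k$ exponents. Now $\Psi-\Psi(0)$ is a rational combination of functions $\min(1,s/s_i)$. Every rational number is a sum of rationals in $(0,1/2)$ and copies of $-1/2$. So we can choose the types to make $F=\Psi+\mathrm{const}$. Since $\Psi$ is nondecreasing, $\rho=F$, and Theorem 8 gives $\beta=\rho$. ■

**Proof of Proposition 11(i)** After permuting coordinates, a nonconstant affine function has the form $g=\pm r(x_1-t(x_2,\dots,x_n))$, where $t$ is affine with slopes in $[-1,1]$. For $r'/r\in[1/2,2]$, the substitution $s=r(x-t)$ gives

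$$\int_{\mathbb R}\big([r(x-t)]_1-[r'(x-t')]_1\big)^2dx\asymp\min\{r(t-t')^2,|t-t'|\}+\frac{(1-r'/r)^2}r .$$

Integrate over the other coordinates. In a dyadic range of $r\ge12$, a net needs $O(\sqrt{T\min(r,T)})$ values for each of the $n$ coefficients of $t$, and $O(1+\sqrt{T/r})$ values for $r$. Packings of the same order exist with $t$ taking values in $[1/3,2/3]$. Slopes below $12$ contribute $O(T^{(n+1)/2})$, and slopes above $CT$ can be replaced by $CT$. So the clipped affine functions of slope at most $r\ge24$ have packing number

$$\approx T^{(n+1)/2}\min(r,T)^{(n-1)/2}.\tag{10}$$

The logit $f_w$ is the median of the two levels $b'\pm|a|$ and an affine function $g$ of slope at most $|a|R$. By (3), for the upper bound we may clip at $\kappa=\log^2T$, which changes (10) only by a factor $L$. Clipping commutes with the median, and the median is Lipschitz in each argument.

If both levels lie in $[-\kappa,\kappa]$, each costs a factor $L\sqrt T$, and the slope is at most $\kappa R$. Otherwise one clipped level equals $\pm\kappa$, the other costs $L\sqrt T$, and the slope is at most $R^2$. With (10), this gives the upper bound.

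For the lower bound, let the lower level range over $[-2,-1]$. Either let the upper level range over $[1,2]$, or fix $a=R/4$. These choices allow slopes of order $R$ and $R^2$, respectively. In both cases $[f_w]_1=[g]_1$. For $g$ in the packings above, each freely varying level is the value of $f_w$ on a fixed quarter of the cube. So the packing numbers multiply, and both terms are attained. ■

**Proof of Proposition 11(ii)** Let $\theta=1/\sqrt2$ and $w=(a,u)\in[0,\infty)\times[0,1/2]$. Put $f_w(u)=0$. At the other points put $f_w=-a$ on $[0,1/2]$ and $f_w=-\theta a$ on $(1/2,1]$. The parameter $u$ does not affect $h$, and $a$ traces a curve of finite positive length. So $\rho\equiv1/2$.

With probability $1-e^{-cT}$, the features are distinct and each half contains at least $T/3$ of them. By Stirling's formula, $m$ Bernoulli trials with common mean in $[p,p']\subset[0,1/2]$ have Shtarkov sum $\asymp1+\sqrt m(\sqrt{p'}-\sqrt p)$.

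Restrict $a$ to $[\log T,\log T+1]$. There are at least $T/3$ labelings of the left half with exactly one positive label. For a suitable $u$, each has likelihood at least $c$ for every such $a$. The right half contributes a factor $\asymp T^{(1-\theta)/2}$. Thus $S^R\ge cT^{(3-\theta)/2}$.

For the upper bound we multiply the Shtarkov sums of the two halves. In the range $a\ge\log T$, there are at most $T+1$ distinguishable values of $u$, so the contribution is $O(T\cdot T^{(1-\theta)/2})$. In a range $a\in[i,i+1]$ with $i\le\log T$, the exceptional point raises the likelihood by a factor of at most $e^{i+1}$. The contribution is then

$$O\big(e^i\sqrt{Te^{-i}}\sqrt{Te^{-\theta i}}\big)=O\big(Te^{(1-\theta)i/2}\big).$$

Summing over $i$ gives $S^R=O(T^{(3-\theta)/2})$. Hence $\beta\equiv(3-\theta)/2$. ■
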